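# How Much Privacy Noise Can a Conformal Bettor Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025a) privatize betting-based online conformal prediction by adding noise to the feedback and keeping the bettor's wealth above a floor. We ask how much noise this construction tolerates. Let $v=\alpha(1-\alpha)+\sigma^2$, where $\alpha$ is the miscoverage level and $\sigma^2$ is the noise variance. On any stream whose scores lie between two positive constants, some choice of floor gives long-run coverage if and only if $v<2$. For $v\ge2$, the algorithm undercovers forever with probability one. This disproves its published guarantee at privacy levels used in its own experiments. Below the threshold, the coverage deficit has order $T^{-1/2}$, $\sqrt{\log T/T}$ or $T^{v/2-1}$, according as $v<1$, $v=1$ or $v>1$. Finally, changing one line of the algorithm gives a deficit of order $T^{-1/2}$ at every privacy level and for every floor.

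## 1. Introduction

Online conformal prediction adjusts a threshold on non-conformity scores so that the long-run frequency of errors equals a prescribed level (Gibbs & Candès, 2021). Coin betting does this without a learning rate (Podkopaev et al., 2024). The online differentially private conformal prediction (ODPCP) algorithm of Zhang et al. (2025a) adds Gaussian or Laplace noise to the bettor's feedback. Since the noise can bankrupt the bettor, it also imposes a wealth floor $c$.

Their Theorem 4.5 asserts long-run coverage for all bounded scores, whatever the noise level. Yet their simulations at nominal level $0.9$ report coverage near $0.867$ for three very different noise levels. Is this a finite-sample effect, or can mean-zero noise create a permanent bias? We show that it can, and determine when. Our **contributions** are the following.

- **A sharp privacy threshold.** We give a necessary and sufficient condition on the noise for some floor to deliver long-run coverage. It applies to adaptive streams and settles the critical case. At $\alpha=0.1$, it reads $\mu>0.7235\ldots$ under $\mu$-Gaussian differential privacy ($\mu$-GDP), and $\epsilon>1.0232\ldots$ for the Laplace mechanism.
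- **The size of the deficit on both sides.** Below the threshold we obtain exact rates, including an exponent that varies continuously with the privacy budget. At and above it, the permanent deficit for large $c$ is the score quantile divided by $c$, to first order.
- **A repair for every privacy level.** Replacing the wealth multiplier $1+z$ by $e^z$ restores coverage. It needs neither the noise variance nor a bound on the scores.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 analyzes ODPCP, Section 5 presents the repair, and Section 6 compares the theory with published experiments. All proofs are in the Appendix.

## 2. Related Work

Podkopaev et al. (2024) proved long-run coverage for the Krichevsky–Trofimov (KT) bettor of Orabona & Pál (2016). Liu et al. (2026) obtained finite-time bounds of order $\sqrt{\log T/T}$ for KT and for a universal-portfolio bettor. Gui et al. (2026) found a different phase transition, in the statistical cost of enforcing long-run coverage. These results concern noiseless feedback.

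Private prediction sets have been studied offline in the central model (Angelopoulos et al., 2022) and the local model (Penso et al., 2025). Zhang et al. (2025b) give an online method based on randomized binary inquiries. Our negative results concern additive noise and make no claim about that method.

Jun & Orabona (2019) observed that standard coin-betting analyses do not apply to unbounded noisy feedback. They designed another bettor, based on exponential potentials, and bounded its expected regret. We determine how the floored KT bettor itself behaves under such feedback.

We use three existing ideas. The first is that betting twice the Kelly fraction gives zero growth, to second order (Thorp, 2006). The second is a summation identity for bets proportional to a running mean (see Kumon & Takemura, 2008). The third is averaging over a fast variable, as in two-timescale stochastic approximation (Borkar, 2008).

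## 3. Preliminary

Fix $\alpha\in(0,1/2)$. In round $t$, the predictor announces the set of labels whose score is at most $q_t$. The true label has score $S_t$, and its owner reports

$$x_t=e_t-\alpha-Z_t,\qquad e_t=\mathbf 1\{S_t>q_t\}.$$

This is the negative privatized subgradient of ODPCP. The bit $e_t$ has sensitivity one. Thus Gaussian noise of variance $\mu^{-2}$ makes the report $\mu$-GDP, and Laplace noise of variance $2\epsilon^{-2}$ makes it $\epsilon$-differentially private. Let $(\mathcal F_t)$ be a filtration to which $(S_t,Z_t)$ is adapted.

**Assumption 3.1.** The $Z_t$ are identically distributed and symmetric, with variance $\sigma^2>0$ and $\mathbb E e^{\theta|Z_t|}<\infty$ for some $\theta>0$. Each $Z_t$ is independent of $(\mathcal F_{t-1},S_t)$.

**Assumption 3.2.** There are constants $D>0$, $a\in[0,D]$ and $\gamma>0$ such that, for every $t$,

$$\mathbb P(S_t\ge a\mid\mathcal F_{t-1})\ge\alpha+\gamma,\qquad \mathbb P(S_t>D\mid\mathcal F_{t-1})\le\alpha-\gamma .$$

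Both assumptions hold throughout. Every adaptively chosen sequence in $[a,D]$ satisfies the second with $\gamma=\alpha$. Taking $a=0$ covers the hypothesis of Zhang et al. (2025a).

**Definition 3.3.** A stream is *regular with quantile* $q^*>0$ if each $S_t$ is independent of $\mathcal F_{t-1}$ and has the same distribution function $F$, with $F(q)<1-\alpha$ for $q<q^*$ and $F(q)>1-\alpha$ for $q>q^*$.

A regular stream satisfies Assumption 3.2 for any $0\le a<q^*<D$, with a suitable $\gamma$. We study the **coverage deficit**

$$\Delta_T=\frac1T\sum_{t=1}^Te_t-\alpha .$$

Long-run coverage means $\Delta_T\to0$.

## 4. Phase transitions in private conformal betting

We include a scale $\kappa\ge\alpha(1-\alpha)$ and an offset $A_0\ge0$ in order to treat several bettors at once.

> **Algorithm 1** Private conformal betting with a wealth floor
>
> **Input:** $\alpha$, $\kappa$, $A_0$, floor $c>0$. Set $W_0=1$.
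>
> **For** $t=1,2,\dots$:
> 1. Set $\lambda_t=A_{t-1}/(\kappa t)$ and announce $q_t=\lambda_tW_{t-1}$.
> 2. Receive $x_t$ and set $A_t=A_{t-1}+x_t$.
> 3. Set $W_t=\big(W_{t-1}(1+\lambda_tx_t)\big)\vee c$.

ODPCP is the case $\kappa=1$, $A_0=0$. The choice $\kappa=\alpha(1-\alpha)$, $A_0=1/2-\alpha$ privatizes the universal-portfolio method of Liu et al. (2026) in the same way. Define

$$v=\alpha(1-\alpha)+\sigma^2,\qquad r=v/\kappa .$$

The Kelly fraction is approximately the mean of the feedback divided by its variance, so Algorithm 1 bets about $r$ times the estimated Kelly fraction.

**Theorem 4.1.** *Algorithm 1 has the following properties.*

*(a) Let $r<2$. There is a constant $c_0$, depending only on $\alpha,\kappa,\gamma$ and the noise law, such that $\Delta_T\to0$ almost surely whenever $c\ge c_0D$.*

*(b) Let $r\ge2$, $a>0$ and $\eta\in(0,1)$. There is a constant $\lambda_0>0$, depending only on $\eta,\alpha,\kappa,\gamma$ and the noise law, such that for every $c>0$, almost surely,*

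$$\kappa\min\Big\{\lambda_0,\frac{(1-\eta)a}{c}\Big\}\le\liminf_{T\to\infty}\Delta_T\le\limsup_{T\to\infty}\Delta_T\le\frac{\kappa D}{c}.$$

On a regular stream, we may take $a$ and $D$ arbitrarily close to $q^*$. Both limits in (b) are therefore $(1+o(1))\kappa q^*/c$ as $c\to\infty$. The deficit thus jumps at $r=2$, and its leading term does not depend on the noise level. For the universal-portfolio scale at $\alpha=0.1$, failure already occurs for all $\mu\le10/3$.

*Remark 4.2.* The following heuristic explains the threshold. At betting fraction $\lambda$ and mean feedback $\bar x$, log-wealth grows at rate about $\lambda\bar x-\lambda^2v/2$. The threshold stays near the score quantile, so this rate must be nearly zero, which forces $\bar x\approx v\lambda/2$. Since $\lambda$ is a running average of $x_t/\kappa$, we get $d\lambda/d\log t\approx(r/2-1)\lambda$. For $r>2$, the fraction grows until the floor intervenes, near $c\lambda=q^*$. At $r=2$, the next term in the expansion decides the outcome.

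**Theorem 4.3.** *Let $r<2$, $a>0$ and $c\ge c_0D$. Almost surely, $a\le\liminf q_t\le\limsup q_t\le D$, and the following hold.*

*(a) If $r<1$, then*

$$\sqrt T\,\Delta_T=b_T+\frac1{\sqrt T}\sum_{t\le T}Z_t,\qquad 0<\liminf b_T\le\limsup b_T<\infty. \tag{1}$$

*(b) If $r=1$, then $\Delta_T\sim\sqrt{2v\log T/T}$.*

*(c) If $1<r<2$, then $T^{1-r/2}\Delta_T$ converges to a positive, finite random variable.*

*On a regular stream, $q_t\to q^*$ almost surely. If also $r<1$, then*

$$\sqrt T\,\Delta_T\Rightarrow N\Big(\sqrt{\tfrac{\kappa+v}{1-r}},\ \sigma^2\Big).$$

These rates are exact on every admissible stream, including adversarial ones. The reason is that the second moment of the feedback is determined by its first moment, as equation (3) shows.

The next result shows that the condition relating $c$ to $D$ cannot be dropped, however weak the noise.

**Theorem 4.4.** *Suppose the noise has unbounded support, and fix the inputs of Algorithm 1. For every $\eta\in(0,1)$ there is an $a>0$ such that every stream with $S_t\ge a$ for all $t$ satisfies*

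$$\mathbb P\Big(\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbf 1\{S_t\le q_t\}\le\eta\Big)\ge1-\eta .$$

Here, rare large noise values reset the wealth to the floor before it can grow to the scale of the scores.

*Remark 4.5.* Constant scores in Theorem 4.4 contradict Theorem 4.5 of Zhang et al. (2025a) at every Gaussian or Laplace noise level. Their proof omits the floor and uses a KT wealth bound that requires feedback in $[-1,1]$. Theorem 4.1(a) is a corrected statement. The privacy of the reports is unaffected.

## 5. Private conformal betting with exponential wealth

Both failures come from the multiplier $1+z$: its logarithm is concave, and it can be negative. We therefore change only the last step.

> **Algorithm 2** Private conformal betting with exponential wealth
>
> Run Algorithm 1 with step 3 replaced by $W_t=\big(W_{t-1}e^{\lambda_tx_t}\big)\vee c$.

The reporting mechanism is the same, and so is its local privacy guarantee. The algorithm still makes one pass and uses constant memory.

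**Theorem 5.1.** *For every noise level and all inputs, Algorithm 2 satisfies $\Delta_T=O(\sqrt{\log T/T})$ almost surely. If $a>0$, then (1) holds almost surely, so $\Delta_T=O_{\mathbb P}(T^{-1/2})$. On a regular stream, $q_t\to q^*$ almost surely and*

$$\sqrt T\,\Delta_T\Rightarrow N\big(\sqrt{\kappa+v},\ \sigma^2\big).$$

Merely increasing $\kappa$ in Algorithm 1 would make $r$ small, but it would leave the failure in Theorem 4.4. Algorithm 2 removes both.

## 6. Comparison with published experiments

We ran no new experiments. The table reproduces the ODPCP results for Setting 1, Case 1, from Tables 7 and 9 of Zhang et al. (2025a). They use $\alpha=0.1$ and $T=10^4$, and discard the first 100 rounds. Parentheses contain standard deviations multiplied by $1000$.

For $r<1$, using the limit $b=\sqrt{(1+v)/(1-v)}$ at both endpoints suggests coverage $0.9-b(100-10)/9900$, with standard deviation $\sigma/\sqrt{9900}$.

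| Privacy | $r$ | Reported coverage | Asymptotic theory |
|---|---|---|---|
| $\mu=2$ | 0.34 | 0.888 (5.1) | 0.887 (5.0) |
| $\epsilon=2$ | 0.59 | 0.884 (6.9) | 0.882 (7.1) |
| $\mu=1$ | 1.09 | 0.877 (10) | deficit of order $T^{-0.455}$ |
| $\epsilon=1$ | 2.09 | 0.868 (13) | permanent deficit |
| $\mu=0.5$ | 4.09 | 0.867 (19) | permanent deficit |
| $\epsilon=0.5$ | 8.09 | 0.865 (25) | permanent deficit |

The first two predictions use no fitted parameter. The last three rows are consistent with the plateau in Theorem 4.1(b): the noise variance quadruples while the deficit barely changes. The comparison is informal, because our theorems are asymptotic and the experimental scores need not be exactly i.i.d.

## 7. Conclusion

With a sufficiently high floor, private conformal betting keeps long-run coverage exactly when it bets less than twice the Kelly fraction. Its rate begins to deteriorate at the Kelly fraction itself. Exponential wealth removes both transitions. We have not proved finite-sample bounds, computed $c_0$, or shown that $\Delta_T$ converges for a fixed floor when $r\ge2$.

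## Impact Statement

Users of private prediction sets may expect undercoverage to vanish as data accumulate. This paper identifies when that expectation is wrong and gives a correction with no additional privacy cost.

## References

Angelopoulos, A. N., Bates, S., Zrnic, T., and Jordan, M. I. Private prediction sets. *Harvard Data Science Review*, 4(2), 2022.

Borkar, V. S. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

Gibbs, I. and Candès, E. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Gui, Y., Barber, R. F., and Ma, C. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

Jun, K.-S. and Orabona, F. Parameter-free online convex optimization with sub-exponential noise. *COLT*, 2019.

Kumon, M. and Takemura, A. On a simple strategy weakly forcing the strong law of large numbers in the bounded forecasting game. *Annals of the Institute of Statistical Mathematics*, 60, 2008.

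Liu, T., Dobriban, E., and Orabona, F. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

Penso, C., Mahpud, B., Goldberger, J., and Sheffet, O. Privacy-preserving conformal prediction under local differential privacy. *PMLR*, 266:96–112, 2025.

Podkopaev, A., Xu, D., and Lee, K.-C. Adaptive conformal inference by betting. *ICML*, 2024.

Thorp, E. O. The Kelly criterion in blackjack, sports betting, and the stock market. In *Handbook of Asset and Liability Management*, vol. 1, 2006.

Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Zhang, Q., Li, T., Feng, X., Yan, X., and Xie, J. Online differentially private conformal prediction for uncertainty quantification. *ICML*, 2025a.

Zhang, Q., Gu, C., Feng, X., Xie, J., and Li, T. Online locally differentially private conformal prediction via binary inquiries. *NeurIPS*, 2025b.

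# Appendix

## A. Proofs

The letter $K$ denotes a finite positive constant that may depend on the sample path and change between lines. Pathwise statements hold almost surely. Write $\psi(z)=1+z$ for Algorithm 1 and $\psi(z)=e^z$ for Algorithm 2. In both cases $\psi(z)\le e^z$.

### A.1. Basic estimates

Let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $m_t=\mathbb E_tx_t$. Assumption 3.2 gives

$$q_t<a\ \Rightarrow\ m_t\ge\gamma,\qquad q_t\ge D\ \Rightarrow\ m_t\le-\gamma. \tag{2}$$

Since $e_t$ is binary and the noise is symmetric,

$$\mathbb E_tx_t^2=v+(1-2\alpha)m_t,\qquad \mathbb E_tx_t^3=\alpha(1-\alpha)(1-2\alpha)+\omega m_t, \tag{3}$$

where $\omega=1-3\alpha+3\alpha^2+3\sigma^2$. By definition,

$$T\Delta_T=A_T-A_0+\sum_{t\le T}Z_t. \tag{4}$$

The strong law gives $\Delta_T=\kappa\lambda_{T+1}+o(1)$, so $|\lambda_t|\le2/\kappa$ eventually. Put $u_t=A_t^2/t$. For $t\ge2$,

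$$2\kappa\lambda_tx_t=\frac{A_t^2-A_{t-1}^2-x_t^2}{t}=u_t-u_{t-1}+\frac{u_{t-1}}t-\frac{x_t^2}t. \tag{5}$$

Let $d_1,\dots,d_n$ be martingale differences such that $e^{|d_i|/B}$ has conditional mean at most $C$. The inequality $e^{hy}\le1+hy+h^2e^{|y|}$, with $h=\pm n^{-1/2}$, and Markov's inequality give

$$\mathbb P\Big(\Big|\sum_id_i\Big|>zB\sqrt n\Big)\le2e^{C-z}. \tag{6}$$

Take $z=4\log t$ and use a union bound and Borel–Cantelli. We obtain $|\sum_{i\in I}(x_i-m_i)|\le K\sqrt{|I|}\log t$ for all $t\ge2$ and all intervals $I\subset[1,t]$. Hence $|x_i|\le K\log t$ for $i\le t$. Together with (2), the same bound gives

$$\begin{aligned}
q_i<a\text{ on }I&\ \Rightarrow\ \textstyle\sum_{i\in I}x_i\ge\gamma|I|/2-K\log^2t,\\
q_i\ge D\text{ on }I&\ \Rightarrow\ \textstyle\sum_{i\in I}x_i\le-\gamma|I|/2+K\log^2t.
\end{aligned} \tag{7}$$

**Lemma A.1.** *For both algorithms, $A_t\ge-K\log^2t$ for $t\ge2$, $\limsup\lambda_t\le D/c$, and $\log W_t=O(\log t)$.*

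*Proof.* Let $j\le t$ be the last index with $A_j\ge0$. Then $q_i<0\le a$ for $j+2\le i\le t$. The first claim follows from (7) and the bound on $|x_{j+1}|$.

Next let $j\le t$ be the last index with $j=0$ or $\lambda_{j+1}<D/c$. The floor ensures that $q_i\ge D$ for $j+2\le i\le t$. Thus $A_t\le A_0+\kappa(t+1)D/c+K\log^2t$, which proves the second claim.

For the third, choose $\theta\in(0,1]$ so small that $\mathbb E_te^{hx_t}\le1+hm_t+\gamma|h|$ for $|h|\le2\theta/\kappa$. Suppose $|\lambda_t|\le2/\kappa$ and take $h=\theta\lambda_t$. If $q_t<0$ or $q_t\ge D$, this bound is at most $1$, by (2). Otherwise $0\le\lambda_t<D/W_{t-1}$, and it is at most $1+2D/W_{t-1}$. For $t\ge2$, we get

$$\mathbb E_tW_t^\theta\le c^\theta+W_{t-1}^\theta\,\mathbb E_te^{hx_t}\le W_{t-1}^\theta+c^\theta+2Dc^{\theta-1}.$$

For each $N$, the variable $W_t^\theta\,\mathbf 1\{|\lambda_i|\le2/\kappa\text{ for }N<i\le t\}$ therefore has conditional mean $O(t)$ given $\mathcal F_N$. By Markov's inequality and Borel–Cantelli, it is eventually at most $t^3$. Almost surely, for some $N$ the indicator equals one for all $t$. ∎

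### A.2. Vanishing betting fractions

Set $\rho=r$ for Algorithm 1 and $\rho=0$ for Algorithm 2. Let $H(u)=u+\kappa\log u$, an increasing bijection from $(0,\infty)$ to $\mathbb R$.

**Lemma A.2.** *Let $a>0$, $c>0$ and $\delta\in(0,1/2)$. On the event $\{\lambda_t=O(t^{-\delta})\}$, we have $a\le\liminf q_t\le\limsup q_t\le D$, so $A_t>0$ eventually. On the same event:*

1. *If $\rho<1$, then $\limsup|H(u_t)-H(u_*)|\le2\kappa\log(D/a)$, where $u_*=(\kappa+v)/(1-\rho)$.*
2. *If $\rho=1$, then $u_t\sim(\kappa+v)\log t$.*
3. *If $\rho>1$, then $u_t/t^{\rho-1}$ has a positive finite limit.*

*Proof.* On this event, $\lambda_tx_t\to0$ and $A_t=O(t^{1-\delta})$.

**Step 1: $W_t=O(t^{3/4})$.** Let $s$ be large, and suppose $W_{i-1}\ge i^{3/4}$ for all $i\in[s,t]$. On this interval the floor is inactive, and $A_{i-1}\ge\kappa Di^{1/4}$ implies $q_i\ge D$. The last-index argument of Lemma A.1, together with its lower bound on $A_j$, gives

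$$|A_j|\le\max\{|A_{s-1}|,\ \kappa D(j+1)^{1/4}\}+K\log^2j\qquad(s\le j\le t).$$

Thus $B_j:=A_j^2-A_{s-1}^2\le K(j^{1/2}+|A_{s-1}|\log^2j)$. By (5) and summation by parts,

$$2\kappa\log\frac{W_t}{W_{s-1}}\le\frac{B_t}t+\sum_{j=s}^{t-1}\frac{B_j}{j(j+1)}\le K\big(s^{-1/2}+s^{-\delta}\log^2s\big).$$

So $W_t\le2W_{s-1}$, and no such interval extends forever. A late maximal interval starts with $W_{s-2}<(s-1)^{3/4}$, and hence $W_{s-1}\le2s^{3/4}$. This proves the claim.

**Step 2: the threshold is confined.** Let $s$ be large, $q_s\ge a/2$ and $L=\lceil\log^3s\rceil$. Step 1 gives $A_{s-1}\ge s^{1/4}/K$. Also $W_{s-1}=q_s/\lambda_s\ge s^\delta/K$. During the next $L$ rounds, $A$, $\lambda$ and $W$ therefore change by factors $1+O(s^{-\delta'})$ for some $\delta'>0$, and the floor is inactive.

Put $h=\lambda_s+1/A_{s-1}\ge2/\sqrt{\kappa s}$. Uniformly in this window,

$$\log\frac{q_{i+1}}{q_i}=\log\psi(\lambda_ix_i)+\log\Big(1+\frac{x_i}{A_{i-1}}\Big)-\log\Big(1+\frac1i\Big)=h\,(x_i+o(1)).$$

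Within the window, $q$ varies by a factor $1+o(1)$. By (7), $q_{s+L}>q_s$ if $q<a$ throughout the window, and $q_{s+L}<q_s$ if $q\ge D$ throughout.

Since $A_t=o(t)$, (7) also shows that $q_t\ge a$ infinitely often and $q_t<D$ infinitely often. Fix a small $\eta>0$ and concatenate windows from a late time with $q_t\ge a$. A window starting in $[(1-\eta)a,(1-\eta/2)a]$ increases $q$. A window starting higher ends above $(1-\eta)a$. Thus $\liminf q_t\ge(1-\eta)a$. The symmetric argument gives $\limsup q_t\le(1+\eta)D$. Now let $\eta\to0$.

In particular, the floor is eventually inactive and $u_t\ge t^{-1/2}/K$ for large $t$.

**Step 3: an equation for $u_t$.** Let $\tau=\delta/2$, and put

$$U_t=\sum_{i=2}^t\frac{u_{i-1}}i,\qquad J_t=\sum_{i=2}^t\frac{u_{i-1}}{i^{1+\tau}}.$$

Call a sequence *negligible* if it is $O(1+t^{-\tau}u_t+J_t)$ and converges whenever $u_t=O(\log t)$. We claim that, for large $t$,

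$$H(u_t)+(1-\rho)U_t=(\kappa+v)\log t+2\kappa\log q_{t+1}+R_t, \tag{8}$$

with $R_t$ negligible.

By (3), $x_i^2=v+(1-2\alpha)x_i+\zeta_i$, where the $\zeta_i$ are martingale differences with bounded conditional variance. The series $\sum\zeta_i/i$ converges. So does $\sum x_i/i$, by summation by parts. Hence $\sum_{i\le t}x_i^2/i-v\log t$ converges.

We have $\kappa^2\lambda_i^2=(1-1/i)u_{i-1}/i$. It follows that $\kappa^2\sum_{i\le t}\lambda_i^2-U_t$ and $\sum_{i\le t}|\lambda_ix_i|^3$ are negligible.

The square-integrable martingale $\sum_{i\le t}\lambda_i^2\zeta_i$ has predictable variation $O(1+J_t)$. Such a martingale converges when its total predictable variation is finite, and is of smaller order than that variation otherwise (Williams, 1991, §§12.13–12.14). It is therefore negligible.

Next,

$$3\kappa^2\sum_{i\le t}\lambda_i^2x_i=\frac{A_t^3}{t^2}-A_0^3+\sum_{i<t}A_i^3\Big(\frac1{i^2}-\frac1{(i+1)^2}\Big)-\sum_{i\le t}\frac{3A_{i-1}x_i^2+x_i^3}{i^2}.$$

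The first term is $O(t^{-\delta}u_t)$, the terms of the first series are $O(i^{-1-\delta}u_i)$, and the last series converges absolutely. This expression is negligible too. Consequently, so is $\kappa\sum_{i\le t}\lambda_i^2x_i^2-rU_t$.

Now sum the increments $2\kappa\log\psi(\lambda_ix_i)$ using (5). For Algorithm 1, use $\log(1+z)=z-z^2/2+O(|z|^3)$. For both algorithms, up to a negligible term,

$$2\kappa\log W_t=u_t+(1-\rho)U_t-v\log t.$$

Substituting $W_t=\kappa(t+1)q_{t+1}/\sqrt{tu_t}$ proves (8).

**Step 4: solving the equation.** Suppose first that $\rho\le1$. Equation (8) and the lower bound on $u_t$ give $u_t\le K(\log t+J_t)$. Hence

$$J_{t+1}\le(1+Kt^{-1-\tau})J_t+Kt^{-1-\tau}\log t.$$

So $J_t$ is bounded, $u_t=O(\log t)$, and $R_t$ converges. If $\rho=1$, claim 2 follows from (8).

If $\rho<1$, put $Y_t=(\kappa+v)\sum_{i\le t}1/i-(1-\rho)U_t$. By (8) and Step 2, $H(u_t)=Y_t+\xi_t$, where $\xi_t$ is bounded and $\limsup\xi_t-\liminf\xi_t\le2\kappa\log(D/a)$. Also

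$$Y_{t+1}-Y_t=\frac{(1-\rho)(u_*-u_t)}{t+1}\to0.$$

For $\eta>0$ and large $t$, the sequence $Y$ decreases by at least a constant times $1/t$ whenever $Y_t\ge H(u_*)-\liminf\xi+\eta$. Since $\sum1/t=\infty$, we get $\limsup Y_t\le H(u_*)-\liminf\xi$. Likewise, $\liminf Y_t\ge H(u_*)-\limsup\xi$. This proves claim 1.

Finally, let $g=\rho-1>0$. For every $\eta>0$ we have $J_t\le\eta U_t+O(1)$, so (8) forces $u_t\to\infty$. Then $U_t/\log t\to\infty$, and (8) gives $u_t\sim gU_t$. As $U_{t+1}=U_t+u_t/(t+1)$, both $u_t$ and $U_t$ equal $t^{g+o(1)}$.

Returning to (8), we find $u_t=gU_t(1+O(t^{-\tau'}))$ for some $\tau'\in(0,1)$. Therefore $U_{t+1}/U_t=1+g/t+O(t^{-1-\tau'})$, and $U_t/t^g$ has a positive finite limit. This proves claim 3. ∎

### A.3. Averaging over blocks

Consider Algorithm 1. For a starting time $s$, put $n=\lfloor\sqrt s\rfloor$, $s'=s+n$ and $\bar x_s=n^{-1}\sum_{t=s}^{s'-1}x_t$. The definition of $\lambda_t$ and the bound on $|x_t|$ give

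$$\lambda_{s'}=\lambda_s+\frac n{s'}\Big(\frac{\bar x_s}\kappa-\lambda_s\Big),\qquad\max_{s\le t\le s'}|\lambda_t-\lambda_s|\le\frac{K\log s}{\sqrt s}. \tag{9}$$

Define

$$\Lambda(\lambda)=\frac v2\lambda+\beta\lambda^2,\qquad\beta=(1-2\alpha)\Big(\frac v4-\frac{\alpha(1-\alpha)}3\Big).$$

**Lemma A.3.** *Fix $\eta\in(0,1)$. There are $\lambda_0\in(0,1)$ and $C$, depending only on $\eta,\alpha,\gamma$ and the noise law, such that the following hold for all large $s$ with $s^{-1/20}\le\lambda_s\le\lambda_0$.*

*(a) If $D\le c$, then $\bar x_s\le\Lambda(\lambda_s)+C\lambda_s^3$.*

*(b) If $c\lambda_s\le(1-\eta)a$, then $\bar x_s\ge\Lambda(\lambda_s)-C\lambda_s^3$.*

*Proof.* Write $\lambda=\lambda_s$ and take $\lambda_0$ sufficiently small. Implied constants in bounds by powers of $\lambda$ are deterministic and have only the stated dependence. By (9), $|\lambda_t-\lambda|\le\lambda^5$ throughout the block when $s$ is large. We compute conditional expectations on this predictable event.

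Put $y_t=\log(W_t/c)\ge0$ and $G_t=\{|x_t|\le\lambda^{-1/2}\}$. Let $\ell_t=\log(1+\lambda_tx_t)$ on $G_t$, and $\ell_t=0$ otherwise. On $G_t$, we have $y_t=(y_{t-1}+\ell_t)_+$ and $|\ell_t|\le2\lambda|x_t|\le2\sqrt\lambda$. In every case, $y_t\le y_{t-1}+2\lambda|x_t|$. The exponential moment of the noise gives $\mathbb E_t[(1+|x_t|^3)\mathbf 1_{G_t^c}]=O(\lambda^5)$.

A third-order Taylor expansion and (3) now yield

$$\mathbb E_t\ell_t=\lambda\Big(1-\frac{1-2\alpha}2\lambda+\frac\omega3\lambda^2\Big)\big(m_t-\Lambda(\lambda)\big)+O(\lambda^4). \tag{10}$$

In particular, $\mathbb E_t\ell_t=\lambda m_t+O(\lambda^2)$. Also $\mathbb E_t\ell_t^2=O(\lambda^2)$. We compare $\ell_t$ with the increment of a test function of $y_t$.

*Test function for (a).* Let $f(y)=y-\log(1+\lambda^4e^y)$ and $w=1-f'(y_{t-1})$. The function $f$ is increasing, so on $G_t$,

$$f(y_t)-f(y_{t-1})\ge\ell_t-\log\big(1+w(e^{\ell_t}-1)\big)\ge\ell_t-w(\ell_t+\ell_t^2).$$

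Its oscillation on $[0,\infty)$ is $\log(1+\lambda^{-4})=O(\lambda^{-1})$, which bounds the loss off $G_t$. Thus

$$\mathbb E_t[f(y_t)-f(y_{t-1})]\ge\mathbb E_t\ell_t-w\big(\lambda m_t+O(\lambda^2)\big)-O(\lambda^4).$$

If $q_t\ge D$, the term involving $w$ is nonnegative by (2). Otherwise $w\le\lambda^4e^{y_{t-1}}=\lambda^4q_t/(c\lambda_t)\le2\lambda^3$. In both cases,

$$\mathbb E_t[f(y_t)-f(y_{t-1})]\ge\mathbb E_t\ell_t-O(\lambda^4). \tag{11}$$

*Test function for (b).* Let $f(y)=y+\sqrt\lambda\,e^{-y/\sqrt\lambda}$ and $w=e^{-y_{t-1}/\sqrt\lambda}$. This function is minimized at zero, so $f(y_t)\le f(y_{t-1}+\ell_t)$ on $G_t$. Off $G_t$, its increment is at most $2\lambda|x_t|$. Using $e^{-z}\le1-z+2z^2$ for $|z|\le2$, we get

$$\mathbb E_t[f(y_t)-f(y_{t-1})]\le\mathbb E_t\ell_t+w\big(-\lambda m_t+O(\lambda^{3/2})\big)+O(\lambda^4).$$

If $q_t<a$, the term involving $w$ is nonpositive by (2). Otherwise $y_{t-1}\ge\log(a/(c\lambda_t))\ge\eta/2$, so $w=O(\lambda^3)$. In both cases,

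$$\mathbb E_t[f(y_t)-f(y_{t-1})]\le\mathbb E_t\ell_t+O(\lambda^4). \tag{12}$$

*Summation.* Both test functions are $1$-Lipschitz on $[0,\infty)$. By Lemma A.1, their increments over the block sum to $O(\log s)$.

Center these increments, and multiply them by the indicator of the predictable event

$$\{s^{-1/20}\le\lambda\le\lambda_0,\ \ |\lambda_t-\lambda|\le\lambda^5,\ \ y_{t-1}\le\log^2s\}.$$

On this event, the uncentered increment has absolute value at most $\log^2s+2|x_t|$. Apply (6) with $B=\log^2s$ and $z=2\log s$. By Borel–Cantelli, the resulting martingale sums are $O(\sqrt n\log^3s)$. For all large $s$ under consideration, the indicators equal one. Since $\lambda^4\ge s^{-1/5}$,

$$\Big|\frac1n\sum_{t=s}^{s'-1}\mathbb E_t[f(y_t)-f(y_{t-1})]\Big|\le Ks^{-1/4}\log^3s\le\lambda^4.$$

Similarly, $|\bar x_s-n^{-1}\sum_{t=s}^{s'-1}m_t|\le\lambda^4$. Average (11) or (12) over the block, substitute (10), and divide by the coefficient of $m_t$, which is at least $\lambda/2$. ∎

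### A.4. Proofs of the theorems

*Proof of Theorem 4.1.* (a) Apply Lemma A.3 with $\eta=1/2$. Since $r<2$, we can decrease $\lambda_0$ and choose $\delta\in(0,1/20)$ so that

$$\Lambda(\lambda)+C\lambda^3\le\kappa(1-2\delta)\lambda\qquad(0\le\lambda\le\lambda_0).$$

Set $c_0=2/\lambda_0$. Then $D\le c$, and Lemma A.1 gives $\lambda_t<\lambda_0$ eventually.

Follow consecutive late blocks. If $\lambda_s\ge s^{-1/20}$, then Lemma A.3(a) and (9) give $\lambda_{s'}\le(1-2\delta n/s')\lambda_s$, and hence $(s')^\delta\lambda_{s'}\le s^\delta\lambda_s$. If $\lambda_s<s^{-1/20}$, then (9) gives $(s')^\delta\lambda_{s'}\le1$. So $t^\delta\lambda_t$ is bounded above at block endpoints, and by (9) at all times. Together with the lower bound in Lemma A.1, this gives

$$\lambda_t=O(t^{-\delta}). \tag{13}$$

In particular, $\Delta_T\to0$.

(b) The upper bound follows from Lemma A.1. For the lower bound, note first that $\lambda_s\ge s^{-1/20}$ infinitely often. Otherwise Lemma A.1 would give $\lambda_t=O(t^{-1/20})$. By Lemma A.2, $\lambda_t/t^{r/2-1}$ would then have a positive limit, which contradicts $r\ge2$.

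Since $v\ge2\kappa\ge2\alpha(1-\alpha)$, we have $\beta>0$. Decrease $\lambda_0$ so that $C\lambda_0\le\beta/2$, and put $\lambda_\dagger=\min\{\lambda_0,(1-\eta)a/c\}$. Follow consecutive blocks from a late time with $\lambda_s\ge s^{-1/20}$. If $\lambda_s\le\lambda_\dagger$, Lemma A.3(b) and (9) give

$$\lambda_{s'}\ge\lambda_s+\frac n{s'}\cdot\frac{\beta\lambda_s^2}{2\kappa}.$$

If $\lambda_s>\lambda_\dagger$, then $\lambda_{s'}\ge\lambda_\dagger-o(1)$. In both cases, the condition $\lambda_s\ge s^{-1/20}$ passes to the next block.

The sum of $n/s'$ over consecutive blocks diverges, so $\lambda$ exceeds $\lambda_\dagger$ at infinitely many block endpoints. It can fall below that level only by $o(1)$ before increasing again. Thus $\liminf\lambda_t\ge\lambda_\dagger$, and $\Delta_T=\kappa\lambda_{T+1}+o(1)$ completes the proof. ∎

*Proof of Theorem 4.3.* By (13), Lemma A.2 applies almost surely with $\rho=r$. It gives the bounds on $q_t$, and (4) becomes

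$$\sqrt T\,\Delta_T=\sqrt{u_T}+\frac1{\sqrt T}\sum_{t\le T}Z_t+o(1).$$

Claim 1 of the lemma proves (a). The noise term is $O(\sqrt{\log\log T})$ by the law of the iterated logarithm, so claims 2 and 3 prove (b) and (c). In case (b), $\kappa=v$.

Lemma A.2 places no restriction on the floor. On a regular stream, we may therefore apply it along sequences $a\uparrow q^*$ and $D\downarrow q^*$. This gives $q_t\to q^*$ and, if $r<1$, $u_t\to u_*$. The central limit theorem for the noise finishes the proof. ∎

*Proof of Theorem 4.4.* We may assume $\eta<1/8$. Call $t$ a *ruin time* if $Z_t\ge1+8\kappa$. This has positive probability, because the noise is symmetric and unbounded. At a ruin time, $\lambda_t\ge1/(8\kappa)$ implies $W_t=c$.

Set $V_0=0$. Let $V_t=0$ at ruin times, and $V_t=V_{t-1}+2(1+|Z_t|)/\kappa$ otherwise. This process depends only on the noise and regenerates after geometrically distributed times. By the renewal-reward theorem, the fraction of times with $V_{t-1}>M$ converges to a constant, which tends to zero as $M\to\infty$. Fix $M$ for which this constant is below $\eta$.

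Choose successively $N\ge1$, $N'>N$ and $a>2ce^M/\kappa$ so that each of the following events has probability at least $1-\eta/3$.

1. For all $T\ge N$, we have $\#\{t\le T:V_{t-1}>M\}\le\eta T$ and $|A_0-\sum_{t\le T}Z_t|\le T/8$.
2. There is a ruin time in $(N,N']$.
3. We have $q_t<a$ for all $t\le N'$.

The last choice is uniform over streams, since $|q_t|$ is bounded by a finite function of $|Z_1|,\dots,|Z_{t-1}|$.

On the intersection of these events, we claim that every covered round $t$ has $V_{t-1}>M$. No round up to $N'$ is covered. Suppose the claim holds up to $T\ge N'$. For $N\le j\le T$, event 1 gives

$$j/4\le(1-\eta-\alpha-1/8)\,j\le A_j\le2j,$$

so $1/(8\kappa)\le\lambda_{j+1}\le2/\kappa$. Starting from the ruin time in event 2, we obtain $\log(W_T/c)\le V_T$. If $V_T\le M$, then $q_{T+1}\le2ce^M/\kappa<a$, and round $T+1$ is not covered. This proves the claim by induction. Event 1 then bounds the coverage by $\eta$ for every $T\ge N$. ∎

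*Proof of Theorem 5.1.* For Algorithm 2, $\log W_t-\log W_{t-1}\ge\lambda_tx_t$. Summing (5) and dropping the nonnegative terms $u_{t-1}/t$ gives

$$u_T\le2\kappa\log W_T+\sum_{t\le T}\frac{x_t^2}t+K.$$

The first term is $O(\log T)$ by Lemma A.1. The strong law gives $\sum_{t\le T}x_t^2=O(T)$, so the second term is also $O(\log T)$. Hence $A_T=O(\sqrt{T\log T})$. The first claim follows from (4) and the law of the iterated logarithm.

If $a>0$, Lemma A.2 now applies almost surely with $\delta=1/4$ and $\rho=0$. The remaining claims follow as in the proof of Theorem 4.3, with $u_*=\kappa+v$. ∎
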